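# How Many Centers Can an Individually Fair Clustering Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the individually fair clustering problem of Anderson, Bera, Das and Liu, each of $n$ points receives a distribution over $k$ centers. The $f$-divergence between the distributions of any two points is bounded by a similarity measure $\mathcal F$. We ask how many centers such a solution can benefit from when $\mathcal F$ is bounded by a constant. For KL, $\chi^2$, and every other unbounded, locally quadratic divergence, polylogarithmically many centers come within a factor $1+\varepsilon$ of opening all $n$. This holds in every metric space and for every finite $\ell_p$ objective, with no violation of fairness. It gives a quasi-polynomial approximation scheme, where earlier work gave constant factors. Once $k$ exceeds the polylogarithmic threshold, the scheme solves only two convex programs. Under the Exponential Time Hypothesis (ETH), quasi-polynomial time is necessary in general. Neither assumption on the divergence can be dropped. In particular, the problem is APX-hard for total variation and Hellinger.

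## 1 Introduction

Individual fairness, as proposed by Dwork et al. [9], asks that similar people receive similar distributions over outcomes. Anderson et al. [1] brought this requirement to clustering. Their algorithm chooses $k$ centers without regard to fairness and then computes the best fair assignment to them. Its analysis gives the same approximation factor for every $f$-divergence and every similarity measure.

**Our question: the number of useful centers.** In ordinary clustering, adding centers drives the cost to zero. Under fairness, people must share their centers, so additional centers may stop helping. When does this happen, and does it make the problem easier?

We study similarity measures bounded by a constant $B$. Both measures defined for the experiments of [1] take values in $[0,1]$; the first is the metric rescaled to that range. Some bound is needed, since ordinary clustering is the limit $\mathcal F\to\infty$.

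A natural attempt is to open all centers, sample $K$ of them, and rescale their probabilities. This does not preserve fairness. Suppose two nearly uniform distributions differ by a constant factor on just two of the $n$ centers. Their divergence is about $1/n$, and sampling either center raises it to about $1/K$. Every center may be involved in such a pair. Our main task is to remove these concentrated differences before sampling, with almost no increase in any divergence.

### 1.1 Our Contribution

- **Few centers suffice.** For unbounded, locally quadratic divergences, $(\log n)^{O(1)}$ centers are nearly as good as $n$. If $\mathcal F$ is also bounded away from zero, $O(\log n)$ centers suffice for every unbounded divergence. Both facts follow from a sparsification theorem for families of distributions (Theorem 5).

- **An approximation scheme with exact fairness.** In these two cases we obtain a $(1+\varepsilon)$-approximation in quasi-polynomial time. For $k$ above the threshold, two convex programs suffice (Theorem 4).

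- **Lower bounds.** The bound $O(\log n)$ is tight. Under ETH, the corresponding running time $n^{O(\log n)}$ is nearly tight. Bounded divergences, and divergences with a corner at $1$, have no quasi-polynomial approximation scheme unless NP has quasi-polynomial algorithms (Theorem 9).

The exponent in $(\log n)^{O(1)}$ depends on $\varepsilon$, and the constants are large. We make no claim about practical performance.

### 1.2 Related Work

Following the template of Bera et al. [5], Anderson et al. [1] turn a $\rho$-approximation for ordinary clustering into a fair $3^{1-1/p}(\rho+2)$-approximation. With [7], this gives $4+\varepsilon$ for $k$-median. We know of no earlier approximation scheme for their problem in general metrics with $k$ part of the input. The radius-based individual fairness of Jung et al. [14] is a different notion. For group-fair $k$-means, [19, 6] also begin by opening many centers. They then merge centers, and a factor $3$ is unavoidable for that problem [6].

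Sampling outcomes from a reference distribution and reweighting them is a known way to compress locally private mechanisms [4, 12, 18]. There, all pairs of inputs share one privacy bound. Here each pair has its own bound, which can be arbitrarily small and constrains only a sum over outcomes. Eskenazis [10] reduces the dimension of bounded vectors with additive error, which would violate small bounds. Abdullah et al. [3] reduce the dimension of the simplex for Hellinger and related divergences. Their new coordinates are not original outcomes, so they do not correspond to centers.

We use several standard ideas. Enumerating small samples gives quasi-polynomial algorithms [15]. Splitting a formula into blocks of square-root size gives matching lower bounds [2]. Proximal maps are nonexpansive [16], and entropy is strongly convex. Our main technical step is Lemma 7, which combines the last two facts at several scales.

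## 2 Problem Definitions and Preliminaries

**Definition 1 ($f$-divergence).** Let $f:(0,\infty)\to\mathbb R$ be convex and strictly convex at $1$, with $f(1)=0$. Put $\varphi(a,b)=bf(a/b)$, extended by limits when one argument is zero, and $\varphi(0,0)=0$. For nonnegative measures on a finite set, let $D_f(P\|Q)=\sum_c\varphi(P(c),Q(c))$.

Adding a multiple of $t-1$ to $f$ does not affect probability distributions, so we assume $f\ge0$. The function $\varphi$ is jointly convex, homogeneous of degree one, and zero on the diagonal. Thus $D_f$ is jointly convex and subadditive. It does not increase when the same random map is applied to both arguments (data processing).

For $t\ge1$, let $g(t)=\varphi(1,1/t)+\varphi(1/t,1)$. This function is nondecreasing. Its limit $D_{\max}$ is the divergence between distributions with disjoint supports. Homogeneity gives
$$\varphi(a,b)+\varphi(b,a)\ge a\,g(t)\qquad\text{whenever }a\ge tb.\tag{1}$$
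Summing over outcomes, we see that if $D_f(P\|Q)\le B$ and $D_f(Q\|P)\le B$, then for $M>1$,
$$P(\{c:P(c)>MQ(c)\})\le 2B/g(M).\tag{2}$$

**Definition 2 (Types of divergence).** The divergence is *unbounded* if $D_{\max}=\infty$, and *bounded* otherwise. It is *locally quadratic* if $f(t)/(t-1)^2$ has a positive finite limit as $t\to1$. It has a *corner* if $f$ is not differentiable at $1$.

KL, reverse KL, Jeffreys and Pearson's $\chi^2$ are unbounded and locally quadratic. Total variation $D_{\rm TV}$, squared Hellinger and Jensen–Shannon are bounded.

**Definition 3 (Individually fair $(k,p,f,\mathcal F)$-clustering [1]).** The input is a metric space $(V,d)$ with $n\ge3$ points, an integer $k\le n$, and a function $\mathcal F:V\times V\to\mathbb R_{\ge0}$. A family of distributions $(\mu_j)_{j\in V}$ is *fair* if
$$D_f(\mu_i\|\mu_j)\le\mathcal F(i,j)\qquad\text{for all }i,j\in V.$$
We seek a fair family supported on a common set $\mathcal C\subseteq V$ of at most $k$ centers that minimizes
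$$\mathcal L_p(\mu)=\Big(\sum_j\mathbb E_{c\sim\mu_j}\,d(j,c)^p\Big)^{1/p}.$$

We write $\mathrm{OPT}_k$ for the optimum and $\operatorname{cost}(\mu)=\mathcal L_p(\mu)^p/n$. For fixed $\mathcal C$, the problem is a convex program, called FAIR-ASSGN$(\mathcal C)$. As in [1], we assume an exact solver for it.

Our upper bounds apply in two regimes, each with its own threshold $K$. Neither requires $\mathcal F$ to be symmetric or to satisfy the triangle inequality.

| Regime | Divergence | $\mathcal F(i,j)$ for $i\ne j$ | $K$ |
|---|---|---|---|
| (Q), quadratic | unbounded and locally quadratic | in $[0,B]$ | $\lceil(C\log n)^C\rceil$ |
| (S), separated | unbounded | in $[B_0,B]$, with $B_0>0$ | $\lceil C\log n\rceil$ |

Throughout, $f$, $p\in[1,\infty)$, $B$, $B_0$ and the accuracy parameters are fixed. Constants, including $C$, may depend on these and on nothing else. Logarithms are natural.

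## 3 Algorithm for Fair Clustering with Few Centers

Algorithm 1 computes a fair assignment first and chooses centers afterwards. Let $o\in V$ be the best single center, and put $W=\frac1n\sum_jd(j,o)^p$.

> **Algorithm 1: ALG-SPARSE**
> 1. If $k\le K$, solve FAIR-ASSGN$(\mathcal C)$ for every $\mathcal C$ of size $k$ and return the best solution.
> 2. Otherwise, let $\mu$ solve FAIR-ASSGN$(V)$, and put $\pi=\frac1n\sum_j\mu_j$.
> 3. Let $\mathcal C$ consist of $o$ and $K$ independent samples from $\pi$.
> 4. Return the solution of FAIR-ASSGN$(\mathcal C)$.

**Theorem 4.** *In regimes (Q) and (S), for every $\varepsilon>0$ there is a constant $C$ such that*
$$\mathrm{OPT}_{K+1}\le(1+\varepsilon)\,\mathrm{OPT}_n.$$
*Algorithm 1 always returns a fair solution, and its expected objective is at most $(1+\varepsilon)\mathrm{OPT}_k$. It solves at most $n^K$ convex programs, and only two if $k>K$.*

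Trying all sets of at most $\min(k,K+1)$ centers therefore gives a deterministic quasi-polynomial approximation scheme.

Theorem 4 rests on the following statement, which does not involve the metric.

**Theorem 5 (Sparsification).** *In regimes (Q) and (S), for every $\varepsilon>0$ there is a constant $C$ with the following property. Let $\mu_1,\dots,\mu_n$ be a fair family on any finite set, and draw $K$ independent samples from its average $\pi$. To each outcome of the draw one can assign a fair family $\nu_1,\dots,\nu_n$ supported on the samples, so that*
$$D_{\rm TV}(\mathbb E\nu_j,\mu_j)\le\varepsilon\qquad\text{for every }j.$$

We state the lemmas behind these theorems here and prove them in Appendix A. Densities, norms and inner products of functions are taken with respect to $\pi$. The first lemma makes the densities bounded.

**Lemma 6 (Clipping).** *For every $\varepsilon\in(0,1/2]$ there are a constant $A\ge1$ and probability densities $v_j$ with values in $[A^{-2},A^2]$ such that the family $(v_j\pi)$ is fair and $D_{\rm TV}(v_j\pi,\mu_j)\le2\varepsilon$.*

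The second ensures that no pair's divergence is too concentrated on rare outcomes.

**Lemma 7 (Flattening).** *Let $v_j$ be as in Lemma 6. For every $\delta>0$ there are probability densities $u_j$ with values in $[A^{-2},4A^2]$ such that, for all $i,j$,*

1. $\|u_j-v_j\|_1\le\delta$;
2. $\mathbb E_\pi\varphi(u_i,u_j)\le(1+\delta)\mathcal F(i,j)$;
3. *both $\varphi(u_i,u_j)$ and $(u_i-u_j)^2$ are at most $\Lambda\,\mathcal F(i,j)$ at every outcome.*

*Here $\Lambda=(\log n)^{O(1)}$ in regime (Q), and $\Lambda=O(1)$ in regime (S).*

After flattening, sampling approximately preserves every constraint, however small its bound. Mixing in a little of a common distribution then restores exact fairness. Appendix A.3 completes the proof of Theorem 5 in this way.

The last lemma lets us convert total variation error into relative error in cost.

**Lemma 8.** *Let $\mu$ solve FAIR-ASSGN$(V)$. Then $W=O(\operatorname{cost}(\mu))$. For every $\varepsilon_1>0$ there is also a constant $R$ such that moving to $o$ all mass on centers with $d(c,o)^p>RW$ increases the cost by at most $\varepsilon_1W$.*

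**Proof of Theorem 4.** Step 1 is exact, so consider steps 2–4. Let $\mu'$ be the result of the move in Lemma 8. It is fair by data processing. Applying the same move to the algorithm's samples gives independent samples from the average of $\mu'$, all lying in $\mathcal C$.

Apply Theorem 5 to $\mu'$ with accuracy $\varepsilon_2$. This gives a fair family $\nu$ on $\mathcal C$. Every center $c$ in the support of $\mu'$ satisfies $d(j,c)^p\le2^{p-1}(d(j,o)^p+RW)$. Hence
$$\mathbb E\operatorname{cost}(\nu)\le\operatorname{cost}(\mu)+\varepsilon_1W+\varepsilon_2\,2^{p-1}(1+R)W.$$
Choose $\varepsilon_1$, and then $\varepsilon_2$, so that the right side is at most $(1+\varepsilon)\operatorname{cost}(\mu)$. Step 4 does at least as well as $\nu$. By concavity of the $p$-th root, its expected objective is at most $(1+\varepsilon)\mathrm{OPT}_n$. It uses at most $K+1$ centers, and $\mathrm{OPT}_n\le\mathrm{OPT}_k$. ∎

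**Remark.** The fair $k$-center problem of [1] minimizes the largest distance from a point to a center in its support. For unbounded divergences, (1) forces all supports to coincide, so one center is already optimal.

## 4 Lower Bounds

Say that an instance *needs* $N$ centers if every fair solution with fewer centers has objective greater than $(1+\varepsilon_0)\mathrm{OPT}_n$.

**Theorem 9.** *Fix $f$, $p\in[1,\infty)$ and a rational $B>0$. There is $\varepsilon_0>0$ such that the following hold for instances with $\mathcal F\le B$.*

*(a) If the divergence is bounded, some instances need $n^{\Omega(1)}$ centers. Approximation within $1+\varepsilon_0$ is NP-hard.*

*(b) If the divergence is unbounded, some instances need $\Omega(\log n)$ centers. Under ETH, no $(1+\varepsilon_0)$-approximation runs in time $n^{(\log n)^a}$ with $a<1$.*

*(c) If the divergence has a corner, some instances need $2^{\Omega(\sqrt{\log n})}$ centers. No $(1+\varepsilon_0)$-approximation runs in quasi-polynomial time unless every problem in NP can be solved in such time.*

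*In (a) and (b), one can take $\mathcal F=B\,d/\operatorname{diam}(V)$, with $\mathcal F(i,j)\ge B/2$ for $i\ne j$.*

Suppose NP has no quasi-polynomial algorithms. Theorems 4 and 9 then show that, for bounded $\mathcal F$, a locally quadratic divergence admits a quasi-polynomial approximation scheme exactly when it is unbounded. Part (c) applies to the unbounded divergence $\mathrm{KL}+D_{\rm TV}$, so unboundedness alone does not suffice when $\mathcal F$ can be small.

All three parts use one reduction from a coverage problem, with a different gadget for each. The proof is in Appendix B.

## 5 Conclusion

For bounded similarity measures, the choice of divergence determines both how many centers are useful and how hard it is to approach the optimum. One gap remains. In regime (Q), our upper bound is a power of $\log n$ whose exponent depends on $\varepsilon$, while our lower bound is $\Omega(\log n)$. We do not know whether $O(\log n)$ centers always suffice for KL.

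## A Missing Details from Section 3

When a pair $i,j$ is understood, we write $F=\mathcal F(i,j)$.

### A.1 Proof of Lemma 6

We first show how to repair small errors in mass and fairness.

**Claim 10.** *For every $\varepsilon\in(0,1/2]$ there is a constant $\delta\in(0,\varepsilon/2]$ with the following property. Suppose nonnegative measures $\alpha_j$, of masses $m_j$, satisfy*
$$|m_j-1|\le\delta,\qquad(m_i-m_j)^2\le\delta F,\qquad D_f(\alpha_i\|\alpha_j)\le(1+\delta)F\tag{3}$$
*for all $i,j$. Put $r_j=1-(1-\varepsilon)m_j$. Then $r_j\in[\varepsilon/2,2\varepsilon]$, and for any distribution $\beta$, the distributions $(1-\varepsilon)\alpha_j+r_j\beta$ form a fair family.*

**Proof.** We have $|r_j-\varepsilon|\le\delta$. By subadditivity, the divergence of a pair $i\ne j$ is at most
$$(1-\varepsilon)(1+\delta)F+\varphi(r_i,r_j)\le(1-\varepsilon/2)F+\varphi(r_i,r_j).$$
In regime (S), continuity gives $\varphi(r_i,r_j)\le\varepsilon B_0/2$ for small $\delta$. In regime (Q), $\varphi(a,b)\le C'(a-b)^2$ on $[\varepsilon/2,2\varepsilon]^2$ for a constant $C'$, so $\varphi(r_i,r_j)\le C'\delta F$. In either case, a small enough $\delta$ makes this term at most $\varepsilon F/2$. ∎

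Let $\alpha_j=\min(\mu_j,M\pi)$ and $H_j=\{c:\mu_j(c)>M\pi(c)\}$. We verify (3) for a large constant $M$.

By convexity, $D_f(\mu_j\|\pi)$ and $D_f(\pi\|\mu_j)$ are at most $B$. Thus (2) gives
$$0\le1-m_j\le\mu_j(H_j)\le2B/g(M),$$
and the right side tends to zero as $M\to\infty$. This proves the first condition. In regime (S), it also proves the second.

In regime (Q), there is a constant $c_f>0$ such that $\varphi(a,b)\ge c_f(a-b)^2/\max(a,b)$. Indeed, by homogeneity we may take $\max(a,b)=1$. The bound then holds near the diagonal by local quadraticity, and elsewhere by monotonicity.

On $H=H_i\cup H_j$, the larger of $\mu_i$ and $\mu_j$ exceeds $M\pi$. Hence $\sum_H\max(\mu_i,\mu_j)\le\mu_i(H_i)+\mu_j(H_j)\le4B/g(M)$. Cauchy–Schwarz now gives the second condition:
$$(m_i-m_j)^2\le\Big(\sum_{c\in H}|\mu_i(c)-\mu_j(c)|\Big)^2\le\frac{4B}{c_f\,g(M)}\,F.$$

For the third condition, consider clipping two numbers at a common level. This leaves them unchanged, makes them equal, or moves the larger toward the smaller. None of these increases $\varphi$.

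Apply Claim 10 with $\beta=\pi$. The resulting densities lie in $[\varepsilon/2,M+1]$. Both $v_j\pi$ and $\mu_j$ dominate $(1-\varepsilon)\alpha_j$, so their total variation distance is at most $r_j\le2\varepsilon$. ∎

### A.2 Proof of Lemma 7

In regime (S), take $u_j=v_j$. Property 3 holds because the densities lie in a fixed compact subinterval of $(0,\infty)$ and $F\ge B_0$ for $i\ne j$.

Now assume regime (Q). We construct a smoothing operation with a scale parameter. It nearly preserves every constraint except those whose bound $F$ lies in one window, where it loses a constant factor. We then average over scales with disjoint windows.

**Square-root coordinates.** Multiply $f$ and $\mathcal F$ by a constant so that $f(t)/(t-1)^2\to1/4$. Put
$$\theta=\min(\delta/8,\,1/10),\qquad I=[1/A,\,2A],\qquad\psi(s,t)=\varphi(s^2,t^2).$$
There are positive constants $C_0,C_1,\tau$ such that, for $s,t,s',t'\in I$,
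$$C_0^{-1}(s-t)^2\le\psi(s,t)\le C_0(s-t)^2,\tag{4}$$
$$(1+\theta)^{-1}(s-t)^2\le\psi(s,t)\le(1+\theta)(s-t)^2\quad\text{if }|s-t|\le\tau,\tag{5}$$
$$\psi(s',t')\le(1+\theta)^3\psi(s,t)+C_1e^2,\quad\text{where }e=|s-s'|+|t-t'|.\tag{6}$$

Local quadraticity gives (5), and compactness then gives (4). For (6), fix a small constant $e_0\le\tau/2$ and distinguish three cases.

- If $e>e_0$, the bound holds for large $C_1$ because $\psi$ is bounded on $I^2$.
- If $e\le e_0$ and $|s-t|>\tau/2$, then $\psi(s,t)\ge\tau^2/(4C_0)$. For small $e_0$, uniform continuity gives $\psi(s',t')\le(1+\theta)\psi(s,t)$.
- Otherwise, (5) applies to both pairs. Combine it with $(|s-t|+e)^2\le(1+\theta)(s-t)^2+(1+1/\theta)e^2$.

Let $x_j=\sqrt{v_j}$. These are unit vectors in $L_2(\pi)$, and $\mathbb E_\pi\psi(x_i,x_j)\le F$.

**Smoothing at one scale.** Fix $\sigma>0$ such that $r:=A\sigma\sqrt{2\log n}\le\theta$. Let $\lambda_j$ minimize, over probability vectors $\lambda\in\mathbb R^n$, the function
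$$G_j(\lambda)=\frac12\Big\|\sum_l\lambda(l)x_l-x_j\Big\|_2^2+A^2\sigma^2\sum_l\lambda(l)\log\lambda(l).$$
Put $y_j=\sum_l\lambda_j(l)x_l$ and $z_j=y_j/\|y_j\|_2$.

Comparing $\lambda_j$ with the point mass at $j$ gives $\|y_j-x_j\|_2\le r$. Therefore $1-r\le\|y_j\|_2\le1$, the function $z_j$ takes values in $I$, and
$$\|z_j-x_j\|_2\le2r.\tag{7}$$

Fix $i,j$ and write $\Delta x=x_i-x_j$, and likewise for $y,z,\lambda$. Optimality of $\lambda_j$ and Pinsker's inequality give
$$G_j(\lambda_i)-G_j(\lambda_j)\ge\tfrac12\|\Delta y\|_2^2+\tfrac12A^2\sigma^2\Big(\sum_l|\Delta\lambda(l)|\Big)^2.$$
Add the same inequality with $i$ and $j$ exchanged. The left sides sum to $\langle\Delta y,\Delta x\rangle$. Since $\|\Delta y\|_\infty\le A\sum_l|\Delta\lambda(l)|$, we obtain
$$N^2:=\|\Delta y\|_2^2+\sigma^2\|\Delta y\|_\infty^2\le\langle\Delta y,\Delta x\rangle.\tag{8}$$

Normalization has little effect on these norms:
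$$\|\Delta z\|_2\le\frac{\|\Delta y\|_2}{1-\theta},\qquad\|\Delta z\|_\infty\le2\|\Delta y\|_\infty+4A\|\Delta y\|_2\le6A\|\Delta y\|_\infty.\tag{9}$$
The first bound follows from $\|\Delta y\|_2^2=\|y_i\|_2\|y_j\|_2\|\Delta z\|_2^2+(\|y_i\|_2-\|y_j\|_2)^2$. The second follows from $\Delta z=\Delta y/\|y_i\|_2+y_j(\|y_i\|_2^{-1}-\|y_j\|_2^{-1})$.

*All pairs.* By (8) and (4), $N^2\le\|\Delta x\|_2^2\le C_0F$. Hence
$$\|\Delta z\|_\infty^2\le36A^2C_0F/\sigma^2,\qquad\mathbb E_\pi\psi(z_i,z_j)\le4C_0^2F.\tag{10}$$

*Pairs with small $F$.* Suppose $F\le c_1\sigma^2$, where
$$c_1=\min\Big(\frac{\theta\tau^2}{C_0^2},\ \frac{\tau^2}{36A^2C_0}\Big).$$
Write $\Delta x=w+w'$, where $w$ keeps the entries of absolute value at most $\tau$. By (5), $\|w\|_2^2\le(1+\theta)F$. By (4), $\|w'\|_1\le C_0F/\tau$. Inequality (8) gives
$$N^2\le\|\Delta y\|_2\|w\|_2+\|\Delta y\|_\infty\|w'\|_1\le N\sqrt{\|w\|_2^2+\|w'\|_1^2/\sigma^2}.$$
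Thus $N^2\le(1+2\theta)F$. By (10), $\|\Delta z\|_\infty\le\tau$, so (5) applies at every outcome. Together with (9), this yields
$$\mathbb E_\pi\psi(z_i,z_j)\le\frac{(1+\theta)(1+2\theta)}{(1-\theta)^2}\,F\le(1+7\theta)F.$$

*Pairs with large $F$.* Suppose $F\ge C_2\sigma^2\log n$, where $C_2=32C_1A^2/\theta$. By (6) and (7),
$$\mathbb E_\pi\psi(z_i,z_j)\le(1+\theta)^3F+16C_1r^2\le(1+7\theta)F.$$

**Averaging over scales.** Put $L=\lceil4C_0^2/\theta\rceil$ and $C_3=\max(C_2/c_1,\,2A^2/\theta^2)$. For $\ell=1,\dots,L$, let $z_j^{(\ell)}$ be the result of smoothing with
$$\sigma_\ell^2=(C_3\log n)^{-\ell}.$$
Each of these scales satisfies $r\le\theta$. The windows $(c_1\sigma_\ell^2,\ C_2\sigma_\ell^2\log n)$ are pairwise disjoint. Define the probability densities
$$u_j=\frac1L\sum_{\ell=1}^L\big(z_j^{(\ell)}\big)^2.$$

By (7) and Cauchy–Schwarz, $\|u_j-v_j\|_1\le4\theta$. This proves property 1.

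Each value $F$ lies in at most one window. Joint convexity and (10) therefore prove property 2:
$$\mathbb E_\pi\varphi(u_i,u_j)\le(1+7\theta)F+4C_0^2F/L\le(1+\delta)F.$$

Finally, (10) gives $\|u_i-u_j\|_\infty^2=O(F/\sigma_L^2)=O((\log n)^LF)$. On the range of these densities, $\varphi(a,b)=O((a-b)^2)$. This proves property 3. ∎

### A.3 Proof of Theorem 5

Assume $\varepsilon\le1/2$ and take $\delta$ from Claim 10. Apply Lemma 6, and then Lemma 7 with parameter $\delta/2$. For the samples $c_1,\dots,c_K$, define
$$\alpha_j=\frac1K\sum_{t=1}^Ku_j(c_t)\,\mathbf 1_{c_t},$$
where $\mathbf 1_c$ is the point mass at $c$. Then $\mathbb E\alpha_j=u_j\pi$, and subadditivity gives
$$D_f(\alpha_i\|\alpha_j)\le\frac1K\sum_t\varphi(u_i(c_t),u_j(c_t)).$$

If $F=0$, then $u_i=u_j$, and the two conditions on this pair in (3) hold automatically. The remaining conditions concern sample averages of
$$u_j,\qquad(u_i-u_j)/\sqrt F,\qquad\varphi(u_i,u_j)/F.$$
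These functions are bounded in absolute value by $4A^2$, $\sqrt\Lambda$ and $\Lambda$. Their means are $1$, $0$ and at most $1+\delta/2$. By Hoeffding's inequality and a union bound, $O(\Lambda^2\log n)$ samples suffice for the event $E$ that (3) holds to have probability at least $1-\varepsilon$.

On $E$, obtain $\nu$ from Claim 10 with $\beta=\mathbf 1_{c_1}$. Outside $E$, set every $\nu_j=\mathbf 1_{c_1}$. The family is fair in both cases.

Both $\mathbb E\nu_j$ and $u_j\pi$ dominate the measure $(1-\varepsilon)\mathbb E[\alpha_j;E]$, whose mass is at least $(1-\varepsilon)^2(1-\delta)\ge1-3\varepsilon$. Adding the errors from the two lemmas gives $D_{\rm TV}(\mathbb E\nu_j,\mu_j)\le6\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### A.4 Proof of Lemma 8

Choose $M_0$ with $2B/g(M_0)\le1/2$. By (2), $\sum_c\min(\mu_i(c),\mu_j(c))\ge1/(2M_0)$ for all $i,j$. Weight the inequality
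$$d(i,j)^p\le2^{p-1}\big(d(i,c)^p+d(j,c)^p\big)$$
by this minimum, sum over $c$, and average over $i,j$. We obtain
$$W\le\frac1{n^2}\sum_{i,j}d(i,j)^p\le2^{p+1}M_0\operatorname{cost}(\mu).$$

Assigning everyone to $o$ is fair, so $\operatorname{cost}(\mu)\le W$. The triangle inequality then gives $\mathbb E_{c\sim\pi}d(c,o)^p\le2^pW$. Thus the set $Z=\{c:d(c,o)^p>RW\}$ has $\pi(Z)\le2^p/R$. By (2), for every $j$,
$$\mu_j(Z)\le2B/g(M)+2^pM/R.$$
Choose $M$, and then $R$, to make this at most $\varepsilon_1$. The move costs point $j$ at most $\varepsilon_1d(j,o)^p$. Averaging over $j$ proves the lemma. ∎

## B Missing Details from Section 4

### B.1 A Coverage Problem

We use the near-linear PCP theorem [8], followed by the linear-size reductions of [17, 11]. Together they give a constant $\delta_0>0$ and a polynomial-time map from 3SAT formulas with $N$ clauses to 3CNF formulas with the following properties.

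- There are $3m$ variables and $5m$ clauses, where $m\le N(\log N)^{O(1)}$.
- Each clause has three distinct variables, and each variable occurs five times.
- If the input is satisfiable, so is the output. Otherwise, every assignment violates at least a $\delta_0$ fraction of the clauses.

By adding disjoint satisfiable formulas and decreasing $\delta_0$, we may assume that $m$ is a square. Under ETH and the sparsification lemma [13], the two cases cannot be distinguished in time $2^{O(m^a)}$ for any $a<1$.

A *word* $w\in[k]^T$ covers the pairs $(t,w_t)$ for $t\in[T]$. Put $\delta_1=\delta_0/24$.

**Lemma 11.** *For any factorization $m=qr$, one can construct a list $\mathcal W$ of $q\,2^{O(r)}$ words, with $k=2q\le|\mathcal W|$ and $T=30r$, such that the following hold. If the formula is satisfiable, some $k$ words cover all $kT$ pairs. Otherwise, any $k$ words cover at most a $1-\delta_1$ fraction.*

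**Proof.** Split the variables into $q$ groups of size $3r$, and the clauses into $q$ groups of size $5r$. The occurrences of variables in clauses form a $15r$-regular bipartite multigraph on these groups. By König's theorem, it decomposes into perfect matchings $M_1,\dots,M_{15r}$. At position $t\le15r$, identify the $k$ letters with $M_t\times\{0,1\}$. At the other $15r$ positions, identify them with the groups.

A variable group has one word for each assignment to its variables. A clause group has one word for each way of choosing a satisfying assignment separately for each of its clauses. The letters of a word are as follows.

- At position $t\le15r$, let $e\in M_t$ be the occurrence incident to the word's group, and let $a$ be the value that the word gives to the variable in $e$. A variable word has letter $(e,a)$, and a clause word has letter $(e,1-a)$.
- At every other position, its letter is its group.

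A satisfying assignment selects one word from each group, and these words cover everything.

Now suppose the formula is unsatisfiable. Take at most $k$ words, and suppose they leave $\beta k$ groups unrepresented. They miss $U_2=15\beta kr$ pairs in the last $15r$ positions. Call a group *good* if it has exactly one chosen word. At most $2\beta k$ groups are not good, and these touch at most $2U_2$ occurrences.

The good variable groups define a partial assignment, which we extend arbitrarily. It violates at least $5\delta_0m$ clauses. Consider a violated clause whose occurrences touch only good groups. On one of its occurrences $e$, the two chosen words assign different values. They therefore carry the same letter, and the other letter $(e,\cdot)$ is missed.

Thus $U_1\ge5\delta_0m-2U_2$ pairs are missed in the first $15r$ positions. It follows that $U_1+U_2\ge5\delta_0m/2$, out of $kT=60m$ pairs. ∎

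### B.2 From Coverage to Fair Clustering

A *gadget* consists of a finite set $X$ of clients, sets of letters $N(x)\subseteq[k]$, and a similarity measure $F:X^2\to[0,B]$. We require two properties, for constants $\gamma\in(0,1]$ and $\zeta>0$. Terms $o(1)$ refer to $k\to\infty$.

- **(G1)** There is an $F$-fair family $(P_x)$ on $[k]$ with $P_x(N(x))\ge\gamma$. Any two of its members have divergence at most $B$, even after the letters of either are permuted.
- **(G2)** If $S\subseteq[k]$ has size $\alpha k$ and $(Q_x)$ is an $F$-fair family on $S\cup\{\bot\}$, then
$$\frac1{|X|}\sum_xQ_x(N(x))\le\gamma-\zeta\,(1-\alpha-\delta_1/2)+o(1).$$

Section B.3 gives gadgets of sizes $k$, at most $2^k$, and $2^{O(\log^2k)}$ for parts (a), (b) and (c), respectively.

**The instance.** Let $\Gamma=30/29$ in part (a), and $\Gamma=2$ otherwise. Create one point for each word. For each position $t$, create $k|\mathcal W|$ copies of the gadget. Define $\mathcal F$ on distinct points as follows.

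- Within one copy, $\mathcal F=F$.
- Between a word $w$ and a client $x$ at position $t$ with $w_t\in N(x)$, set $\mathcal F=B/\Gamma$.
- For all other pairs, set $\mathcal F=B$.

On distinct points, put $d=\max(1,\Gamma\mathcal F/B)$. Our gadgets have symmetric $F$, and all these distances lie in $[1,2]$, so $d$ is a metric. In parts (a) and (b), the gadget has $F\ge B/\Gamma$. Hence $\mathcal F=B\,d/\operatorname{diam}(V)\ge B/2$ in those parts.

**Completeness.** Suppose $k$ words cover all pairs, and open them. At each position, they correspond bijectively to the letters. Assign each client $x$ according to $P_x$. By (G1), all constraints between clients hold.

The word points also need distributions. In part (a), $N(x)=\{x\}$, and we will use $T\le30$. Give $w$ the average over $t$ of the distribution of client $w_t$ at position $t$. By convexity, its divergence to or from each such client is at most $(1-1/T)B\le B/\Gamma$. Its other divergences are at most $B$.

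In parts (b) and (c), give every word the uniform distribution on the open centers. In those gadgets, the uniform distribution is the midpoint of $P_x$ and a permutation of $P_x$. Its divergence to or from any client is therefore at most $B/2$.

Words form at most a $1/k$ fraction of the points. This fair solution thus has cost at most
$$\Gamma^p-(\Gamma^p-1)\gamma+o(1).\tag{11}$$

**Soundness.** Take a fair solution with at most $k$ centers whose open words cover at most a $1-\delta_1$ fraction of the pairs. At each position, at most a $1/k$ fraction of the copies contain an open center.

Consider any other copy, at position $t$. Map each open word $w$ to $w_t$, and each open client to $\bot$. By data processing, this gives an $F$-fair family $(Q_x)$ on the covered letters and $\bot$. Client $x$ is served at distance $1$ with probability $Q_x(N(x))$, and at distance $\Gamma$ otherwise. Averaging (G2) over the positions shows that the cost is at least
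$$\Gamma^p-(\Gamma^p-1)(\gamma-\zeta\delta_1/2)-o(1).\tag{12}$$

**Proof of Theorem 9.** The bounds (11) and (12) differ by a constant factor greater than one, which determines $\varepsilon_0$.

For hardness in parts (a) and (c), use Lemma 11 with $r=1$. The reductions take polynomial and quasi-polynomial time, respectively.

For hardness in part (b), use $q=r=\sqrt m$. Then $n=2^{O(\sqrt m)}$. A running time of $n^{(\log n)^a}$ with $0\le a<1$ would be $2^{O(m^{(1+a)/2})}$, contradicting ETH.

For the bounds on the number of centers, use $T=1$ and $\mathcal W=[k]$. Opening all words achieves (11), while every solution with at most $k/2$ centers obeys (12). These instances have $n=k+k^2|X|$ points. Substituting the three gadget sizes gives the three bounds. ∎

### B.3 The Three Gadgets

**(a) Bounded divergences.** Let $X=[k]$, $N(x)=\{x\}$, $F\equiv B$ and $\gamma=\min(1,B/D_{\max})$. Let $P_x$ mix the point mass at $x$, with weight $\gamma$, and the uniform distribution. Convexity bounds all divergences by $\gamma D_{\max}\le B$. This proves (G1).

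For (G2), enlarge $S$ if necessary to size $\max(\alpha,1/2)k$. Let $a$ be the average of $Q_x(x)$ over $x\in S$. Let $e$ be the average of $Q_y(x)$ over distinct $x,y\in S$, so that $e=O(1/k)$.

Keep only the terms for outcomes $x$ and $y$ in $D_f(Q_x\|Q_y)$, and average over these pairs. Joint convexity gives $\varphi(a,e)+\varphi(e,a)\le B$. By (1), either $a<\sqrt k\,e$ or $a\le B/g(\sqrt k)$. Hence $a\le\gamma+o(1)$.

Clients outside $S$ have $Q_x(x)=0$. The average in (G2) is therefore at most $\frac{1+\alpha}2\gamma+o(1)$, and we may take $\zeta=\gamma/2$.

**Distributions for (b) and (c).** For $\eta\in[-1,1]$, let $h(\eta)$ be the divergence between coins with success probabilities $(1+\eta)/2$ and $(1-\eta)/2$. The function $h$ is convex, vanishes at $0$, and tends to $D_{\max}$ as $\eta\to1$.

Both gadgets have $|N(x)|=k/2$. For a constant $\eta\in(0,1)$, let $P_x$ give mass $(1+\eta)/k$ to each letter in $N(x)$, and $(1-\eta)/k$ to each other letter. Then
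$$P_x(N(x))=\gamma:=\frac{1+\eta}2,\qquad D_f(P_x\|P_y)=h(\eta)\,\frac{|N(x)\triangle N(y)|}k.\tag{13}$$
Thus (G1) holds whenever $h(\eta)\le B$ and $F(x,y)$ is at least the divergence in (13).

**(b) Unbounded divergences.** Choose $\eta$ with $h(\eta)=B$. Let $X$ consist of all subsets of $[k]$ of size $k/2$, and put
$$N(x)=x,\qquad F(x,y)=\frac B2\Big(1+\frac{|x\triangle y|}k\Big).$$

To prove (G2), draw $x$ uniformly from $X$. Obtain $y$ by complementing $x$ and then applying a uniformly random permutation to the letters outside $S$. Then $y$ is also uniform, and it disagrees with $x$ on all of $S$.

A letter outside $S$ that the permutation moves lies in $x\triangle y$ with probability less than $1/2$. The expected number of unmoved letters outside $S$ is at most one. Hence
$$\mathbb EF(x,y)\le B\Big(1-\frac{1-\alpha}4+\frac1{2k}\Big).$$

Put $s_x=Q_x(N(x))+\frac12Q_x(\bot)$, and let $\bar s$ be its average. Consider the test that accepts the letters of $x$ and accepts $\bot$ with probability $1/2$. It accepts with probability $s_x$ under $Q_x$, and $1-s_y$ under $Q_y$. Data processing and joint convexity give $h(2\bar s-1)\le\mathbb EF(x,y)$.

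Let $h'>0$ be the slope of a supporting line of $h$ at $\eta$. Then
$$2\bar s-1\le\eta-\frac{B(1-\alpha)}{4h'}+o(1).$$
This proves (G2) with $\zeta=B/(8h')$.

**(c) Divergences with a corner.** Let $\omega=f'(1+)-f'(1-)>0$. The two supporting lines of $f$ at $1$ give $D_f\ge\omega D_{\rm TV}$. Also $h(\eta)/\eta\to\omega$ as $\eta\downarrow0$. Put $\kappa=\delta_1/6$, and fix $\eta>0$ such that $h(\eta)$ is rational and
$$h(\eta)\le\min\big(B,\,(1+\kappa)\omega\eta\big).$$

Write $k=2q$ and identify the letters with $[q]\times\{\pm1\}$. Choose $\theta_1,\dots,\theta_q\in\{\pm1\}^\ell$, with $\ell=O(\log k)$, such that $|\langle\theta_i,\theta_j\rangle|\le\kappa\ell$ for $i\ne j$. By Hoeffding's inequality, a greedy search finds them in polynomial time.

For $z$ in the torus $\mathbb R^\ell/\mathbb Z^\ell$, let $s_i(z)=1$ if $\langle\theta_i,z\rangle\bmod1$ lies in $[0,1/2)$, and $s_i(z)=-1$ otherwise. The *pattern* of $z$ is $N(z)=\{(i,s_i(z)):i\in[q]\}$. *Wall $i$* is the set where $\langle\theta_i,z\rangle\in\frac12\mathbb Z$.

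The walls meet the unit cube in $O(q\ell)$ hyperplanes. The number $Z$ of patterns with positive volume is therefore at most $(q\ell)^{O(\ell)}=2^{O(\log^2k)}$. Enumerating and triangulating the cells finds these patterns and their volumes in quasi-polynomial time.

For each pattern of volume $v>0$, create $\lceil kZv\rceil$ clients with that pattern. The patterns of a uniform client and of a uniform point $z$ are then within $1/k$ in total variation. Let $F$ be the divergence in (13).

To prove (G2), note that clients with the same pattern have $F=0$. They receive the same distribution, so we may write $Q_z$ for almost every $z$. Almost every point of a wall lies on no other wall, and across such a point $Q_z$ jumps by at most
$$\beta:=\frac{2h(\eta)}{k\omega}\le\frac{2(1+\kappa)\eta}k$$
in total variation. Let $J(c,j)$ be the absolute jump of $Q_z(c)$, averaged over wall $j$ with respect to surface measure. Then
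$$J(c,j)\le\beta,\qquad\sum_cJ(c,j)\le2\beta.\tag{14}$$

Fix a letter $c=(i,s)$ and put $\xi=\theta_i/(2\ell)$. For uniform $z$, the segment from $z$ to $z+\xi$ crosses wall $j$ an expected $|\langle\theta_i,\theta_j\rangle|/\ell$ times. Since the wall has a constant normal direction, the crossings are uniformly distributed over it. Hence
$$\mathbb E|Q_z(c)-Q_{z+\xi}(c)|\le J(c,i)+\kappa\sum_{j\ne i}J(c,j).\tag{15}$$
Translation by $\xi$ preserves volume and reverses $s_i$, so
$$\mathbb E\big[s\,s_i(z)\,Q_z(c)\big]\le\tfrac12\,\mathbb E|Q_z(c)-Q_{z+\xi}(c)|.$$
Sum this over $c\in S$, and apply (14) and (15):
$$2\,\mathbb EQ_z(N(z))-1\le\tfrac12\big(\alpha k\beta+2\kappa q\beta\big)\le\eta(1+\kappa)(\alpha+\kappa)\le\eta(\alpha+\delta_1/2).$$
This proves (G2) with $\zeta=\eta/2$. ∎
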